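# The Switching Number and the Complexity of Least-Dependency Constrained Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The Least-Dependency Constrained Spanning Tree Problem asks whether a multigraph G has a spanning tree that respects the dependencies given by an n-vertex digraph D. We define the switching number sw(D) and show that every D can express all 3-SAT instances with at most sw(D)/96 clauses. Conversely, we solve the problem in time $2^{(\mathrm{sw}(D)+\log n)^{O(1)}}|G|^{O(1)}$ in three cases: D has induced directed paths of bounded length; D has bounded in-degree; or D has bounded clique number and no three mutually dependent vertices. The last case is randomized and includes all triangle-free digraphs. Hence, if 3-SAT with m clauses needs circuits of size $2^{m^{\varepsilon}}$ for some ε > 0, a class of one of these kinds has a randomized quasi-polynomial algorithm exactly when its switching number is polylogarithmic. We also prove that on every hereditary class of digraphs the problem is quasi-polynomial or NP-complete.*

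## 1. Introduction

Side constraints on the edges often make spanning tree problems hard, and the question is then which constraint structures remain tractable. For pairwise conflicts, disjoint cliques are tractable, while disjoint paths of length two are not [Darmann et al. 2011, Zhang et al. 2011]. We study this question for the dependency constraints introduced in [Viana and Campêlo].

Let $G$ be a connected graph and $D$ a digraph on a set $V\subseteq E(G)$, with $n=|V|\ge2$. We write $u\to v$ for an arc and call $u$ a *dependency* of $v$. The problem L-DCST$(G,D)$ asks whether $G$ has a spanning tree in which every edge that has dependencies is accompanied by at least one of them. Since we want to fix $D$ and vary $G$, we let $G$ have loops, parallel edges, and unconstrained edges outside $V$. Our hardness results use this convention.

Viana and Campêlo proved NP-completeness for unions of arborescences of height two. They gave polynomial algorithms for caterpillar arborescences and for unions of logarithmically many cycles and star arborescences, by decomposition into ordinary spanning tree problems. Later, [Viana et al. 2021] solved the case of oriented matchings and proved hardness for unions of three-vertex directed paths or out-stars.

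These results concern particular shapes of $D$. We give one parameter, the *switching number*, that measures how large a satisfiability instance $D$ can express (Theorem 1). Our main result is that this is the only source of hardness, up to a polynomial in the exponent and logarithmic terms, for three broad kinds of digraphs (Theorem 4). They include all symmetric, transitive, triangle-free, and bounded in-degree digraphs. We also classify all hereditary classes (Theorems 2 and 3). Finally, we show that decomposition into subproblems cannot account for all tractable cases (Theorem 5). We do not settle whether Theorem 4 holds for every digraph, and we treat only the decision problem.

Our switches are failures of the delta-matroid exchange axiom, whose use for copying variables goes back to [Feder 2001]. The closest analogue of Theorem 3 is Lozin's theorem, proved in full in [Galby et al. 2025], that the independent sets of a $kP_3$-free graph are covered by $n^{O(k)}$ induced disjoint unions of cliques. Our algorithms rest on Lovász's work on matroid parity.

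We add a loop to every vertex of $D$ that has no dependency. Let $N^-(v)$ be the set of dependencies of $v$. Let $N^+(X)$ be the set of vertices with a dependency in $X$; we say that $X$ *dominates* them. A set $S\subseteq V$ is *admissible* if $S\subseteq N^+(S)$. Thus a spanning tree is feasible exactly when its intersection with $V$ is admissible. Unions of admissible sets are admissible, and the largest admissible subset of a set is found by repeatedly deleting undominated vertices.

Cliques and independent sets refer to the underlying simple graph. A *mutual triangle* consists of three vertices with all six arcs between them. The notation $O^*$ hides a polynomial in $|G|$.

## 2. NP-completeness

A *literal* is a condition "$v\in S$" or "$v\notin S$". A *$k$-switchboard* consists of disjoint sets $I,O\subseteq V$ and $k$ triples $(\lambda_i,\mu_i,\nu_i)$ of literals, called *switches*, on $3k$ distinct vertices outside $I\cup O$. We require the following of the admissible sets $S$ with $I\subseteq S\subseteq V\setminus O$.

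- **(S1)** In each such set, $\lambda_i$ implies $\mu_i$ and $\nu_i$.
- **(S2)** For every $J\subseteq\{1,\dots,k\}$, some such set, a *witness*, satisfies all three literals of switch $i$ for $i\in J$ and none of them for $i\notin J$.

The *switching number* $\mathrm{sw}(D)$ is the largest such $k$.

Take a $k$-switchboard and a 3-CNF formula with $m\le k/96$ clauses. As in [Tovey 1984], replace the occurrences of each variable by copies linked by a cycle of implications. After negating some variables, we have at most $3m$ variables, each occurring once positively and twice negatively.

Call $\lambda_i,\neg\mu_i,\neg\nu_i$ the *tokens* of switch $i$. By (S1), the first token excludes each of the other two. By (S2), we may choose independently for each switch whether the first token or the other two hold. A token is *positive* if it has the form "$v\in S$", and *negative* otherwise. At least $12m$ switches have the same pattern of signs. Assign one of them to each variable, and replace the three occurrences by its tokens, using $\lambda_i$ for the positive occurrence.

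If the sign pattern is not constant, each of these switches has mutually exclusive tokens $y^+$ and $y^-$ of opposite signs, either of which can be made true. In that case, for each negative token $x$ in a clause, take an unused switch, replace $x$ by $y^+$, and add the clause $x\vee y^-$. Then $y^+$ implies $x$, and it can be chosen equal to $x$. Now every clause has tokens of one sign, and no vertex of $D$ is used twice.

We build $G$ from the following pieces, glued at one root vertex. All new edges are unconstrained.

- For a positive clause on $e_1,\dots,e_c$, use these edges to join the root to the $c$ vertices of a new path. Exactly the nonempty subsets of $\{e_1,\dots,e_c\}$ extend by new edges to a spanning tree of the piece.
- For a negative clause, form a cycle from $e_1,\dots,e_c$ and double each edge by a new one. Exactly the proper subsets extend.
- Each element of $I$ is a pendant edge, and each element of $O$ is a loop. Each remaining element of $V$ is a pendant edge doubled by a new one.

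By (S1), a feasible tree gives a satisfying assignment, and (S2) gives the converse. This proves the following theorem.

**Theorem 1** *Given any digraph $D$, a $k$-switchboard in it, and a 3-CNF formula with at most $k/96$ clauses, one can construct in polynomial time a multigraph $G$ with at most $2n$ edges such that L-DCST$(G,D)$ is feasible if and only if the formula is satisfiable.*

The simplest switches come from three-vertex arborescences. A *fork* is a triple $(s,a,b)$ of distinct vertices such that $s\to a$, at least one of $s\to b$ and $a\to b$ holds, and the *heads* $a,b$ are loopless and not mutually dependent. A set *blocks* a fork if it dominates one of its heads. Forks are *independent* if none blocks another, and then they are disjoint. Let $f(D)$ be the largest number of independent forks.

**Lemma 1** *Let $B$ and $B\cup X_1,\dots,B\cup X_r$ be admissible. Suppose that each $X_i$ contains a fork $\varphi_i$ that is not blocked by $B$, by $X_i\setminus\varphi_i$, or by any $X_j$ with $j\ne i$. Then $r\le \mathrm{sw}(D)$.*

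*Proof.* Take $I=\emptyset$, $O=V\setminus(B\cup\bigcup_i X_i)$, and the switches $(s_i\notin S,\ a_i\notin S,\ b_i\notin S)$. Outside $O$, the heads of $\varphi_i$ have dependencies only in $\varphi_i$, and no nonempty subset of $\{a_i,b_i\}$ is admissible. This gives (S1). For $i\in J$, the admissible set $B\cup\bigcup_{j\notin J}X_j$ does not block $\varphi_i$, so it contains no vertex of $\varphi_i$. This gives (S2). ∎

A class of digraphs is *hereditary* if it is closed under vertex deletion, performed before loops are added. Suppose that $f$ is unbounded on such a class. Order a large family of independent forks, and colour each pair of them by the labelled digraph that it induces. By Ramsey's theorem, there is one colour such that, for every $r$, the class contains the digraph $D_r$ on forks $\varphi_1,\dots,\varphi_r$ in which all pairs have that colour.

In $D_r$, a vertex of $\varphi_i$ with a dependency in an earlier fork has one in $\varphi_1$, and a vertex with a dependency in a later fork has one in $\varphi_r$. So Lemma 1 applies with $B=\varphi_1\cup\varphi_r$ and $X_i=\varphi_i$ for $1<i<r$. Both $D_r$ and this switchboard can be constructed in polynomial time, and Theorem 1 gives the next result.

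**Theorem 2** *L-DCST is NP-complete on every hereditary class of digraphs on which $f$ is unbounded.*

## 3. Quasi-polynomial cases

We prove a converse to each of the two theorems above.

**Theorem 3** *L-DCST$(G,D)$ can be solved deterministically in time $O^*(n^{O(f(D)\log n)})$. Thus it is quasi-polynomial on every hereditary class not covered by Theorem 2.*

For other classes, $f$ is the wrong parameter: a long directed path has many independent forks, yet it is easy.

**Theorem 4** *Fix a constant $c$. Given $k\ge\max\{2,\mathrm{sw}(D)\}$, L-DCST$(G,D)$ can be solved in time $O^*(2^{(k\log n)^{O(1)}})$ in each of the following cases:*

*(a) $D$ has no induced directed path on $c$ vertices;*

*(b) every vertex has at most $c$ dependencies;*

*(c) $D$ has clique number at most $c$ and no mutual triangle.*

*The algorithm is deterministic in (a) and (b), and randomized with one-sided error in (c).*

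**Corollary 1** *Assume that, for some $\varepsilon>0$ and all large $m$, 3-SAT with $m$ clauses needs circuits of size $2^{m^\varepsilon}$. Let $\mathcal C$ be any class of digraphs satisfying (a), (b) or (c) for a fixed $c$. Then L-DCST has a randomized quasi-polynomial algorithm on $\mathcal C$ if and only if $\mathrm{sw}(D)=O(\log^j n)$ on $\mathcal C$ for some constant $j$.*

*Proof.* Sufficiency is Theorem 4. Conversely, suppose that such an algorithm exists, and let $D\in\mathcal C$. Hard-wire a largest switchboard into Theorem 1, amplify the success probability, and fix the random bits. We obtain circuits of size $2^{(\log n)^{O(1)}}$ for 3-SAT with $\lfloor \mathrm{sw}(D)/96\rfloor$ clauses. The assumption then bounds $\mathrm{sw}(D)$. ∎

The plan for Theorem 4 is as follows. Once the forks of a solution are blocked, what remains is a matroid parity problem. Every solution contains a few paths that block its forks, but the paths may be too long to guess. We therefore recover them only up to layers of interchangeable vertices. Finally, we control which vertices the chosen representatives of the layers dominate.

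We use two standard consequences of Turán's theorem throughout.

**Lemma 2** *Consider a digraph with $m$ vertices. If all out-degrees are at most $\delta$, it has an independent set of size at least $m/(2\delta+1)$. If all independent sets have size at most $r$, it has $O(r\log(m+1))$ vertices whose closed out-neighbourhoods cover it.*

*Proof.* A graph of average degree $\bar d$ has an independent set of size at least $m/(\bar d+1)$. This gives the first claim. In the second setting, it gives a closed out-neighbourhood of size at least $m/(2r)$. Delete that neighbourhood and repeat. ∎

### 3.1. Blocking the forks

Let $\mathcal F$ be a family of edge sets of size one, two or three. An *$\mathcal F$-tree* is a spanning tree together with a partition of its edges into members of $\mathcal F$. The next lemma is a spanning tree version of packing by edges and triangles [Cornuéjols et al. 1982].

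**Lemma 3** *If all pairs contained in a triple of $\mathcal F$ belong to $\mathcal F$, one can find an $\mathcal F$-tree, or decide that none exists, in polynomial time.*

*Proof.* Suppose first that there are no triples. If spanning trees have odd size, add a pendant edge that is allowed as a singleton. Replace the allowed singletons by all pairs of them. Finding a spanning tree partitioned into given pairs is a linear matroid parity problem, which is solvable in deterministic polynomial time [Lovász 1981]. By contraction, we can also find an $\mathcal F$-tree with any prescribed set of triples.

In general, begin by allowing all singletons, and withdraw the extra ones one at a time. Let $\mathcal F'$ be the family after a withdrawal. The current solution is either an $\mathcal F'$-tree or a *near-solution*, in which all parts except one singleton lie in $\mathcal F'$. Suppose that an $\mathcal F'$-tree $(B^*,\mathcal P^*)$ exists. We claim that there is one whose set of triples differs from the current set by at most one triple. Trying these sets then completes the step.

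Among the near-solutions $(B,\mathcal P)$ with the current triples, maximize $|B\cap B^*|$ plus the number of pairs of $\mathcal P$ lying inside parts of $\mathcal P^*$. Let $\{v\}$ be the invalid singleton. If $v\notin B^*$, exchange it for an edge of $B^*\setminus B$, taken as a singleton. The objective increases, so the result is an $\mathcal F'$-tree.

Otherwise, let $P$ be the part of $\mathcal P^*$ containing $v$, so $|P|\ge2$. If $P-v$ is a pair of $\mathcal P$, merge it with $\{v\}$, and we are done. If not, pick $u\in P-v$. Put $e=u$ if $u\in B$, and otherwise choose $e\in B\setminus B^*$ such that $B+u-e$ is a spanning tree. Remove $e$ from its part, and replace $\{v\}$ by $\{v,u\}$.

If the part of $e$ was a triple, we obtain an $\mathcal F'$-tree with one triple fewer. Otherwise the triples are unchanged and at most one singleton is invalid. The part of $e$ was not a pair inside a part of $\mathcal P^*$, so the objective increases. Again the result is an $\mathcal F'$-tree. ∎

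For a set $U\subseteq V$ of loopless vertices, let $\mathcal F(U)$ consist of the mutual triangles and of all sets $P$ of one or two edges of $G$ that dominate $P\cap U$.

**Lemma 4** *Let $S$ be admissible and contain no fork with both heads in $U$. Then $S$ can be partitioned into members of $\mathcal F(U)$, so that each vertex outside $U$ with no out-neighbour in $U$ is a singleton.*

*Proof.* Every arc $a\to b$ inside $S\cap U$ is mutual, since otherwise a dependency of $a$ completes a fork. Also, the out-neighbours in $S\cap U$ of any vertex of $S$ are pairwise mutually dependent. Hence the components of $D[S\cap U]$ are complete digraphs. Split the nontrivial ones into pairs and triples. Pair each isolated vertex with a dependency in $S\setminus U$. These dependencies are distinct, since a shared one would give a fork. Make all other vertices singletons. ∎

To *force* a forest $F$ of $G$, contract it and attach its edges again as pendant edges. The spanning trees of the new graph are those of $G$ that contain $F$.

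**Lemma 5** *If every admissible set $S$ has a subset of size at most $q$ that blocks all forks in $S$, then L-DCST$(G,D)$ can be solved in time $O^*(n^{q})$.*

*Proof.* For each forest $F\subseteq V$ of size at most $q$, force $F$ and let $U$ be the set of loopless vertices not dominated by $F$. Every $\mathcal F(U)$-tree is feasible. By Lemma 4, every feasible tree arises for some $F$. Apply Lemma 3. ∎

*Proof of Theorem 3.* Compute $f(D)$ by exhaustive search. For an admissible set $S$, apply Lemma 2 to the relation "blocks" on the at most $n^3$ forks in $S$. Every fork blocks itself, so $O(f(D)\log n)$ of them block all of them. Apply Lemma 5. ∎

### 3.2. Skeletons

From now on, $k\ge\max\{2,\mathrm{sw}(D)\}$. Let $t=O(k\log n)$ be the covering bound of Lemma 2 for $m\le n^3$ and $r=k$.

Let $S$ be admissible. A *skeleton* of $S$ is an admissible set $T\subseteq S$ such that each $v\in S$ lies in a set $X_v\subseteq S$ with $|X_v|\le4$ and $T\cup X_v$ admissible. For example, $S$ is its own skeleton.

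**Lemma 6** *A skeleton $T$ of minimum size has the following properties.*

1. *$T$ can be partitioned into $O(t)$ directed paths so that each non-first vertex has its predecessor as its only dependency in $T$, and each first vertex depends on the last vertex of some path.*
2. *Each vertex of $S$ has $O(t)$ out-neighbours in $T$.*
3. *Some $F\subseteq S$ of size $O(t)$ is such that $T\cup F$ blocks all forks in $S$.*

*Proof.* A *lasso* of $v$ is an inclusion-minimal admissible set containing $v$. Following dependencies from $v$ until a repetition lists it as $v_0=v,v_1,\dots,v_p$, with $v_{i+1}\to v_i$ and $v_j\to v_p$ for some $j$. If $i<p$ and $i\ne j-1$, then $v_{i+1}$ is the only dependency of $v_i$ in the lasso, because otherwise $v_{i+1}$ could be removed.

Call the lasso *long* if $p\ge4$. In that case, for some $i\in\{0,2\}$, the triple $(v_{i+2},v_{i+1},v_i)$ is a fork not blocked by the rest of the lasso. An admissible set that blocks this fork extends to an admissible set containing $v$ by adding some of $v_0,\dots,v_3$.

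A *parent function* $\pi$ on an admissible set chooses for each vertex a dependency in that set. A *$\pi$-walk* is a set $\{v,\pi(v),\pi^2(v),\dots\}$. We first prove:

> (∗) If $T\subseteq T^+\subseteq S$ and $\pi$ is a parent function on $T^+$, then $T^+$ is a union of at most $5t+|T^+\setminus T|$ $\pi$-walks. In particular, at most that many vertices have no child.

For $v\in S$, follow dependencies in $T\cup X_v$ until reaching $T^+$ or repeating a vertex. If $T^+$ is reached, continue along $\pi$. The visited set is admissible, so it contains a lasso $L_v$ of $v$. This lasso has at most four vertices outside $T^+$, and its other vertices lie on one $\pi$-walk.

By Lemma 1 with $B=\emptyset$, and Lemma 2, the union $T'$ of at most $t$ long lassos $L_v$ blocks the forks of all the long ones. Hence $T'$ is a skeleton, and
$$|T|\le|T'|\le|T'\cap T^+|+4t.$$
So $t$ walks cover all but $4t+|T^+\setminus T|$ vertices of $T^+$, which proves (∗).

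*Property 1.* Fix a parent function $\pi$ on $T$. At most $5t$ vertices are childless, so all but $10t$ vertices are only children. Let $Y$ be the set of only children $v$ with a second dependency $\pi'(v)\in T$. The relation $\pi'(v)=\pi(v')$ on $Y$ has out-degree at most one, so it has an independent set $Y'$ of size at least $|Y|/3$. Replacing $\pi$ by $\pi'$ on $Y'$ leaves all of $\pi(Y')$ childless. By (∗), $|Y|\le15t$. Thus at most $25t$ vertices of $T$ have several dependencies in $T$.

Truncate each walk given by (∗) where it meets an earlier one. This partitions $T$ into at most $5t$ directed paths. Cut them before each vertex with several dependencies. Then cut after $\pi(u)$ for each first vertex $u$. The resulting paths are as required.

*Property 2.* Let $y\in S$. Extend $\pi$ to $T^+=T\cup X_y$, and make $y$ the parent of its out-neighbours that were only children in $T$. Their former parents are distinct, and all but at most five become childless. Apply (∗).

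*Property 3.* Suppose that $B$ and $B\cup X$ are admissible, and that $X$ contains a fork not blocked by $B$. We claim that there is $X'\subseteq X$, with $B\cup X'$ admissible, containing a fork $\varphi'$ blocked neither by $B$ nor by $X'\setminus\varphi'$.

Call a vertex *needy* if it is loopless and not dominated by $B$. Let $(s,a,b)$ be a fork in $X$ with needy heads. It serves as $X'$ unless $s$ is needy and has no dependency in $\{a,b\}$. In that case, a dependency $r\in X$ of $s$ gives another such fork $(r,s,a)$.

If this process never stops, $X$ contains a directed cycle of needy vertices whose arcs are all non-mutual. Take a shortest one. It has no non-mutual chord. If it has a mutual chord $uv$, take the fork $(v,u,u')$ as $X'$, where $u'$ follows $u$ on the cycle. If it has no chord, take the whole cycle, with three consecutive vertices as $\varphi'$. The claim follows.

For each fork $\varphi=(s,a,b)$ in $S$, let $X_\varphi=\varphi\cup X_s$, which has at most six vertices. Start with $B=T$. In one round, apply the claim to $X_\varphi$ for every $\varphi$ not yet blocked by $B$. By Lemmas 1 and 2, at most $t$ of the resulting sets $X'$ block all the resulting forks. Add these sets to $B$. Each $X_\varphi$ considered gains a vertex dominated by $B$. After six rounds all forks are blocked, and we take $F=B\setminus T$. ∎

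*Proof of Theorem 4(a).* By Property 1, each path of $T$ is induced once its first vertex is removed. Hence $|T\cup F|=O(ct)$, and Lemma 5 applies. ∎

### 3.3. Layers

Fix $S$, a minimum skeleton $T$, and its paths. Write $v^-$ and $v^+$ for the predecessor and successor of $v$ on its path. A *site* is a vertex of $T$ in position at least three.

**Lemma 7** *From $D$ and $k$ alone, one can list in time $n^{O(k^2\log n)}$ families of disjoint sets, called layers, with the following property. For every $S$ and $T$ as above, some listed family has the form $(A_v)_{v\in T}$ with $v\in A_v$ and, writing $\Lambda=\bigcup_vA_v$:*

- **(L1)** *$A_v=\{v\}$ for first and last vertices. For non-first $v$, all arcs from $A_{v^-}$ to $A_v$ are present.*
- **(L2)** *For a site $v$, the vertices of $A_v$ are loopless, and their dependencies in $\Lambda$ lie in $A_{v^-}\cup A_v$.*
- **(L3)** *Each vertex of $S$ has out-neighbours in at most $d$ layers, for a fixed bound $d=O(t)$.*

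*Proof.* We show that the layers can be computed from $O(k^2\log n)$ guesses, each with at most $n$ values. First guess the length, the first two vertices and the last vertex of each path.

*Step 1: removing detours.* Let $w$ be a site, and write $b=w^-$ and $a=b^-$. For $u\in N^-(w)\setminus T$, a *detour* for $(w,u)$ is a set $R\subseteq V\setminus T$ with $R\cap N^-(w)=\{u\}$, of one of two kinds:

- *short:* $R=\{u\}$, and $u$ has a dependency in $(T+u)\setminus\{a,b\}$;
- *long:* $(T-b)\cup R$ is admissible, $u$ has exactly one dependency $x$ in it, and $x\in R-u$.

A pair cannot have detours of both kinds. Its *guard* is the set
$$\bigl(N^-(w)\cup N^-(b)\cup N^+(b)\cup N^+(a)\bigr)\setminus T,$$
enlarged by $N^-(u)\setminus T$ for the long kind. The neighbourhoods used meet $T$ only in $a,b,w$ and first vertices. So the guard is computable from $a,b,w,u$ and the kind.

We claim that there are no $k+1$ detours $R_j$, with disjoint triples $\{a_j,b_j,w_j\}$, each avoiding the guards of the others. Suppose there are. Let $I$ consist of the $w_j$, and let $O=V\setminus(T\cup\bigcup_jR_j)$. Outside $O$, the only dependencies of $w_j$ are $b_j$ and $u_j$.

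- For a short detour, $b_j$ has no dependency outside $O$ other than $a_j$ and possibly $u_j$. So $(u_j\notin S',\ b_j\in S',\ a_j\in S')$ satisfies (S1), where $S'$ denotes the variable set.
- For a long detour, $u_j$ has no dependency outside $O$ other than $x_j$ and possibly $b_j$. So $(b_j\notin S',\ u_j\in S',\ x_j\in S')$ satisfies (S1).

To *take* detour $j$, add $R_j$ to $T$ and remove $b_j$, and also $a_j$ if the detour is short. Taking any set of these detours gives an admissible set. Indeed, no last vertex is removed, $u_j$ dominates $w_j$, and no vertex of $R_j$ depends on $a_l$ or $b_l$ for $l\ne j$. Moreover, $u_j$ and $x_j$ lie in guard $j$, hence in no other detour. So (S2) holds, contradicting $\mathrm{sw}(D)\le k$.

Start with $V_1=V$, and call a pair *alive* if it has a detour inside $V_1$. Put $m=3k+1$. Among any $m$ alive pairs, one dies when the guards of the others are deleted from $V_1$. Otherwise their sites are distinct, and $k+1$ of them have positions congruent modulo three, contrary to the claim.

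Suppose that $M\ge m$ pairs are alive. By averaging, the guards of some $m-1$ pairs kill at least
$$\binom Mm\Big/\binom M{m-1}=\frac{M-m+1}{m}$$
others. Each guard also kills its own pair, so at least $M/m$ pairs die. When $M<m$, delete all remaining guards. Since initially $M\le n^2$, deleting $O(k^2\log n)$ guards leaves a set $V_1\supseteq T$ with no detour. Guess these guards.

*Step 2: computing the layers backwards.* Put $A_v=\{v\}$ for the first two vertices and the last vertex of each path. For any other $b\in T$, write $a=b^-$ and $w=b^+$; both $b$ and $w$ are sites. Given $A_w$, let $A_b$ consist of the vertices $u\in V_1$ such that:

- $u$ has no dependency in $A_w$; and
- for every $w'\in A_w$, some admissible $R\subseteq V_1$ has $R\cap N^-(w')=\{u\}$ and $|R\cap N^-(u)|=1$.

This rule does not use the identity of $b$. It is checked in polynomial time by trying each choice of the one dependency of $u$ and computing a largest admissible subset. We show inductively that $b\in A_b$, and that every $u\in A_b-b$ is loopless, lies outside $T$, and satisfies
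$$a\in N^-(u)\cap T\subseteq\{a,b\}.\tag{1}$$

The vertex $w$ is not a dependency of $b$. Neither is any $w'\in A_w-w$, since $\{w'\}$ would be a short detour at the site $b$. For each $w'\in A_w$, the set $R=T-w+w'$ is admissible and meets the second condition for $u=b$. Thus $b\in A_b$.

Now let $u\in A_b-b$, and take the set $R$ for $w'=w$. Then $u\notin T$ and $b\notin R$. Since $\{u\}$ is not a short detour, $u$ is loopless and $N^-(u)\cap T\subseteq\{a,b\}$. If $a$ were not a dependency of $u$, then $R\setminus T$ would be a long detour. This proves (1), and (L1) follows.

By (1), a vertex in two layers $A_v$ and $A_{v'}$ would make each of $v,v'$ the predecessor of the other. So the layers are disjoint. The absence of short detours also gives:
$$\text{if } y\in A_v-v \text{ and } y\to z \text{ for a site } z,\text{ then } z\in\{v,v^+\}.\tag{2}$$

*Step 3: removing chords.* For each $y\in(S\cup\Lambda)\setminus T$, choose a set $Y_y\ni y$ of at most four vertices outside $T$, and at most one *anchor* in $T$, so that $Y_y$ and the anchor together dominate $Y_y$. For $y\in A_v$, take $\{y\}$ with anchor $v^-$. For the other vertices $y$, follow dependencies in $T\cup X_y$ until reaching $T$ or repeating a vertex.

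Let $A_b$ be a non-singleton layer, with $a,w$ as above. It is *near* $y$ if the anchor of $y$ is $a$ or $b$, or if $Y_y$ dominates $b$ or $w$. By (2) and Property 2, only $O(t)$ layers are near any $y$. Call $A_b$ *bad* if some $u\in A_b-b$ has a dependency $y\in(S\cup\Lambda)\setminus T$ such that $A_b$ is not near $y$.

Fix such $u,y$ for each bad layer. Say that the layer *interferes* with another bad layer if the latter is near $u$ or $y$, or if their triples $\{a,b,w\}$ meet. This relation has out-degree $O(t)$.

Bad layers that do not interfere give a switchboard just as short detours do, with $R=Y_y+u$. Indeed, among $T$ and these sets $R$, the vertex $w$ depends only on $b,u$, and $b$ depends only on $a$ and possibly $u$. Also, no anchor is ever removed. By Lemma 2, there are therefore $O(kt)$ bad layers. Guess them with their vertices $b$, and replace each by $\{b\}$.

Property (L3) now follows from Property 2, from (1), and from the bound on near layers. For (L2), arcs with an end in $T$ are covered by Property 1, (1) and (2). Consider an arc from $y\in A_v-v$ to $A_b-b$. The layer $A_b$ is near $y$, so (2) gives $v\in\{a,b,w\}$. The definition of $A_b$ excludes $v=w$. ∎

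### 3.4. Patterns

Fix layers as in Lemma 7. A *transversal* $\tau$ contains one *representative* from each layer. By (L1) and Property 1, every transversal dominates $\Lambda$, and so is admissible.

Let $H$ be the set of loopless vertices outside $\Lambda$ with out-neighbours in at most $d$ layers. Call the other loopless vertices outside $\Lambda$ *forbidden*. By (L3), $S$ contains none of them. The *pattern* of $\tau$ is $U(\tau)=H\setminus N^+(\tau)$. Let $\omega$ be an upper bound on the clique number of $D$, and put
$$\rho=\bigl((2d+3)(k+1)\bigr)^{\omega}.$$

**Lemma 8** *(i) Let $\tau$ be a transversal and $h_1,\dots,h_r\in U(\tau)$. If $p_1,\dots,p_r$ lie in distinct layers, and $p_i\to h_j$ exactly when $i=j$, then $r<\rho$.*

*(ii) A family $\mathcal U$ of subsets of $H$ that includes all patterns can be listed in time $n^{O(\rho\log n)}$.*

*Proof.* (i) Suppose that $r\ge\rho$. By the Ramsey bound $R(\omega+1,s)\le s^\omega$, we may keep $(2d+3)(k+1)$ indices whose vertices $h_j$ are independent. Let $q_j$ be the representative of the layer of $p_j$. Since $p_j\notin\tau$, that layer is not a singleton, so the next layer exists and belongs to a site. Let $w_j$ be its representative.

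Draw an arc from $j$ to $l$ if $h_j\to w_l$ or $w_j=q_l$. Out-degrees are at most $d+1$, so we may keep $k+1$ independent indices. Let $I$ consist of the $w_j$, and let $O$ consist of all vertices outside $\tau$ other than the $p_j$ and $h_j$.

Outside $O$, the only dependency of $h_j$ is $p_j$. By (L2), those of $w_j$ are $p_j$, $q_j$ and possibly $h_j$. Hence $(p_j\notin S',\ h_j\notin S',\ q_j\in S')$ satisfies (S1). Replacing $q_j$ by $p_j$ in $\tau$ and adding $h_j$, for any set of indices, gives (S2). This contradicts $\mathrm{sw}(D)\le k$.

(ii) Fix $\tau$, and consider the pairs $(h,p)$ with $h\in U(\tau)$ and $p\in\Lambda\cap N^-(h)$. Draw an arc from $(h,p)$ to $(h',p')$ if $p'\to h$ or if $p,p'$ share a layer. By (i) and Lemma 2, $O(\rho\log n)$ pairs cover all of them.

For each chosen pair $(h,p)$, delete $N^-(h)$ from $\Lambda$ and reduce the layer of $p$ to its representative. The remaining set $Y$ contains $\tau$ and has no out-neighbour in $U(\tau)$. So $U(\tau)=H\setminus N^+(Y)$. The set $Y$ is determined by $O(\rho\log n)$ vertices, and we try all choices. ∎

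*Proof of Theorem 4(b) and (c).* In both cases we may take $\omega=2c+1$, so $\rho=(k\log n)^{O(1)}$. We accept only after checking that a produced tree is feasible. Hence wrong guesses do no harm.

Suppose that a feasible tree exists. Let $S$ be its intersection with $V$, and take $T$ and $F$ from Lemma 6. Guess the layers, the set $F$, and the pattern $U_0=U(T)\in\mathcal U$. Put $U=U_0\setminus N^+(F)$.

Force $F$, and add a new pendant edge $e_A$ for each layer $A$. Let $\mathcal F$ consist of the pairs $\{e_A,p\}$ with $p\in A$, and of the members of $\mathcal F(U)$ that contain no forbidden vertex and no new edge. In an $\mathcal F$-tree, the partners of the new edges form a transversal $\tau$.

If $U(\tau)\subseteq U_0$, the original edges of that tree form a feasible tree. Indeed, $\tau$ dominates $\Lambda\cup(H\setminus U_0)$, the set $F$ dominates $U_0\setminus U$, and each tree edge in $U$ is dominated by its own part.

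Conversely, there is an $\mathcal F$-tree with $\tau=T$. The set $T\cup F$ blocks every fork in $S$ and dominates no vertex of $U$, so Lemma 4 applies. It leaves the vertices of $T$ as singletons, and we pair them with the new edges. It remains to find an $\mathcal F$-tree with $U(\tau)\subseteq U_0$.

*Case (b).* To *pin* a layer is to require its representative to be the one in $T$. Call $h\in H\setminus U_0$ *unsafe* if some transversal respecting the pins does not dominate it. An unsafe vertex has dependencies in at least one and at most $c$ unpinned layers.

Take a maximal family of unsafe vertices for which these sets of layers are disjoint. A single transversal avoids the dependencies of all of them, so Lemma 8(i) shows that there are fewer than $\rho$. Pin all their layers. Every vertex that remains unsafe loses one of its unpinned layers. After $c$ rounds no vertex is unsafe, and at most $c^2\rho$ layers are pinned.

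Guess the pins, and delete the pairs $\{e_A,p\}$ that violate them. Now every $\mathcal F$-tree has $U(\tau)\subseteq U_0$, and Lemma 3 finds one.

*Case (c).* Here $\mathcal F$ has no triples. Eliminate its singletons as in Lemma 3. Let $x_e$ be the incidence vector of the edge $e$ over $\mathrm{GF}(2)$, with one vertex coordinate omitted. Give each pair $P\in\mathcal F$ an indeterminate $y_P$. The Pfaffian formula for linear matroid parity [Lovász 1979], squared in characteristic two, gives
$$Q:=\det\sum_{P=\{e,e'\}\in\mathcal F}y_P\,\bigl(x_ex_{e'}^{\mathsf T}+x_{e'}x_e^{\mathsf T}\bigr)=\sum_{\mathcal F\text{-trees }(B,\mathcal P)}\ \prod_{P\in\mathcal P}y_P^2 .$$

For $W\in\mathcal U$, let $Q^{=}_W$ be the sum of the terms whose transversal has pattern $W$. Let $Q_W$ be obtained from $Q$ by setting $y_{\{e_A,p\}}=0$ whenever $p$ has an out-neighbour in $W$. Since $\mathcal U$ includes all patterns,
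$$Q_W=\sum_{W'\in\mathcal U,\ W'\supseteq W}Q^{=}_{W'}.$$
This system is triangular with unit diagonal. We can therefore evaluate $Q^{=}_{U_0}$ at any point by computing $|\mathcal U|$ determinants and solving the system.

The polynomial $Q^{=}_{U_0}$ is nonzero. Random evaluation over a sufficiently large field $\mathrm{GF}(2^s)$ detects this with high probability [Schwartz 1980]. Set the indeterminates to zero one at a time, keeping a substitution whenever the polynomial stays nonzero. All monomials involve equally many indeterminates, so exactly one survives. It gives the required tree.

The number of guesses and the work for each guess are $O^*(n^{O(k^2\log n+\rho\log n)})$, as claimed. ∎

### 3.5. Decomposition is not enough

The algorithms of [Viana and Campêlo] cover the admissible sets by polynomially many admissible intervals $\{S:X\subseteq S\subseteq Y\}$. A cover by $N$ such intervals forces $\mathrm{sw}(D)\le\log_2N$. Otherwise two witnesses would lie in one interval, and changing one vertex of one of them would violate (S1). So their digraphs have logarithmic switching number and fall under Theorem 4(b).

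The converse fails, even with more general pieces. A *delta-matroid* is a family of sets such that, for all members $X,Y$ and all $e\in X\triangle Y$, some $e'\in X\triangle Y$ makes $X\triangle\{e,e'\}$ a member. Examples are intervals and the independent sets of a matroid. The construction below uses the sink function of [Chattopadhyay et al. 2019].

**Theorem 5** *There are arbitrarily large bipartite digraphs with switching number at most 7 whose admissible sets are not a union of fewer than $2^{\Omega(\sqrt n)}$ delta-matroids.*

*Proof.* Let $m\ge4$. Arrange the layers $\{x_{ij},x_{ji}\}$, for $1\le i<j\le m$, in a cycle, with a singleton layer between consecutive ones. Add all arcs from each layer to the next. Add vertices $h_1,\dots,h_m$, where $h_i$ depends on all $x_{ij}$ with $j\ne i$. The digraph is bipartite, and $n=\Theta(m^2)$. A nonempty set is admissible exactly when it meets every layer and dominates each $h_i$ that it contains.

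Consider a switchboard. At most one witness is empty, and we avoid it by fixing the state of one switch. Let $S_0$ be the witness in which all other switches are false, and $S_j$ the one in which, among them, only switch $j$ is true. Change $S_0$ to agree with $S_j$ on the layer, or the singleton $\{h_i\}$, that contains the vertex of $\lambda_j$.

At most two vertices change, so $\lambda_j$ now holds while $\mu_j$ or $\nu_j$ fails. By (S1), the new set contains an undominated $h_i$. Either $h_i$ has no dependency in $S_0$ and we changed $\{h_i\}$, or it has exactly one and we changed the layer of that one. At most three of the $h_i$ have at most one dependency in $S_0$, since any four indices span six layers. So there are at most six choices of $j$, and $\mathrm{sw}(D)\le7$.

Now read $x_{ij}$ as an arc from $i$ to $j$. The admissible sets containing every $h_i$ and exactly one vertex per layer are the tournaments without a sink. These make up at least half of all tournaments.

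If two of them lie in a delta-matroid of admissible sets, an exchange that removes $x_{ij}$ must add $x_{ji}$. Hence those lying in one delta-matroid form a subcube. This subcube fixes an outgoing arc at every $i$, so it contains at most a $2^{-m}$ fraction of all tournaments. At least $2^{m-1}$ delta-matroids are needed. ∎

By Theorem 4(c), L-DCST is nevertheless solvable on these digraphs in randomized quasi-polynomial time.

## References

Chattopadhyay, A., Mande, N. S., and Sherif, S. (2019). The log-approximate-rank conjecture is false. In *Proc. 51st ACM Symposium on Theory of Computing*.

Cornuéjols, G., Hartvigsen, D., and Pulleyblank, W. (1982). Packing subgraphs in a graph. *Operations Research Letters*, 1(4):139–143.

Darmann, A., Pferschy, U., Schauer, J., and Woeginger, G. J. (2011). Paths, trees and matchings under disjunctive constraints. *Discrete Applied Mathematics*, 159(16):1726–1735.

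Feder, T. (2001). Fanout limitations on constraint systems. *Theoretical Computer Science*, 255:281–293.

Galby, E., Lima, P. T., Munaro, A., and Nikabadi, A. (2025). Maximum list $r$-colorable induced subgraphs in $kP_3$-free graphs. arXiv:2505.00412.

Lovász, L. (1979). On determinants, matchings, and random algorithms. In *Fundamentals of Computation Theory*, pages 565–574.

Lovász, L. (1981). The matroid matching problem. In *Algebraic Methods in Graph Theory*, pages 495–517. North-Holland.

Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4):701–717.

Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89.

Viana, L. A. and Campêlo, M. The least-dependency constrained spanning tree problem. Universidade Federal do Ceará.

Viana, L. A., Campêlo, M., Sau, I., and Silva, A. (2021). A unifying model for locally constrained spanning tree problems. *Journal of Combinatorial Optimization*, 42(1):125–150.

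Zhang, R., Kabadi, S., and Punnen, A. (2011). The minimum spanning tree problem with conflict constraints and its variations. *Discrete Optimization*, 8(2):191–205.
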